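# How far richer instruments can replace sensitivity analysis for optimal regimes among compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trial compares two active treatments and patients may take neither, the optimal regime among compliers is identified only up to a sensitivity function (Pham et al., 2022). We determine how much of this ambiguity a richer instrument is guaranteed to remove. Each patient is offered one pair of costs for the two treatments and chooses rationally, trading one cost against the other at an individual rate between $1/\Gamma$ and $\Gamma$. For every distribution of the trial data, we characterize the pairs of sensitivity functions that can arise from populations which no such experiment tells apart. We then compute the minimax regret among compliers, for outcomes in $[-1,1]$, randomized regimes and unlimited data. It is $1$ for the original trial, $1/2$ once a patient-choice arm is added, and still $1/2$ after any fixed finite set of further arms. With all costs available it is $(\Gamma^2-1)/\{2(\Gamma^2+1)\}$. Even if the data fit an additive choice model perfectly, it is $(1-1/\Gamma)/2$. We also give exact constants for three or more treatments.

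**Keywords:** encouragement designs, instrumental variables, minimax regret, partial identification, principal stratification.

## 1. Introduction

A patient who is willing to follow either of two treatments needs to know which will work better for her. With one active treatment and binary compliance, a monotone instrument identifies the best regime for compliers (Cui and Tchetgen Tchetgen, 2021). With two active treatments and the option of taking neither, it does not, because those who adhere in one arm include patients who would have refused the other treatment (Cheng and Small, 2006).

Pham, Lynch, McKay and Ertefaie (2022) address this problem with a sensitivity function, the probability that an adherent patient with a given outcome is a complier. They trace the failure of identification to the instrument having fewer levels than the compliance variable. This suggests a way to improve their results: give the instrument more levels, for example by randomizing fees or incentives, and learn the sensitivity function from data.

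Existing work supports this plan under restrictions on choice. Continuous instruments identify the effects of several treatments in additive and threshold-crossing models (Heckman, Urzua and Vytlacil, 2008; Lee and Salanié, 2018). Mountjoy (2022) obtains identification from monotonicity and a comparability condition, under which patients at the margin between two treatments have the same mean outcome whichever instrument moves them. Navjeevan, Pinto and Santos (2023) and Goff (2024) characterize point identification, and Kamat, Norris and Pecenco (2023) compute bounds for discrete instruments. Kaji (2026) studies multi-arm designs that target complier effects, and Chavez (2026) optimizes the incentives for a single treatment. To our knowledge, the exact ambiguity that survives every cost instrument, when patients differ in their response to the two costs, has not been determined.

In this paper we determine it in the worst case over preferences. We (1) give necessary and sufficient conditions for two sensitivity functions to arise from populations that agree at all costs; (2) show that no fixed finite design guarantees more than three arms do; and (3) compute the resulting minimax regrets, for two treatments and for more than two. The main tool is an explicit family of populations with different shares of compliers but the same demand for one treatment at every pair of costs.

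These results matter for two reasons. First, with a binary treatment, additivity of the choice model follows from monotonicity (Vytlacil, 2002). With two active treatments, any departure from additivity can destroy identification, even when no test can detect the departure. Second, the results tell a trial designer what an extra arm can deliver. A patient-choice arm identifies the share of compliers, but the dependence of compliance on the outcome can remain a sensitivity parameter.

## 2. Problem Setting

### 2.1. Notation

A patient has covariates $X$ and real potential outcomes $Y(a)$ for $a\in\{-1,0,1\}$, where $0$ means no treatment. The instrument is a cost vector $c=(c_1,c_{-1})\in\mathbb R^2$, and negative costs are incentives. The option taken under $c$ is $A(c)$. For $z=\pm1$, let $c^z(t,r)$ be the vector that charges $t$ for treatment $z$ and $r$ for treatment $-z$.

Arm $z$ of the original trial is $c^z(0,1)$, and the *patient-choice arm* is $(0,0)$. A *design* is a set $\mathcal C$ of cost vectors. We write $\mathcal C_2$ for the two trial arms and put $\mathcal C_3=\mathcal C_2\cup\{(0,0)\}$. A design is *rich* if it contains a neighborhood of the two segments joining $(0,0)$ to the trial arms. In particular, $\mathbb R^2$ is rich.

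Positive and negative parts of numbers and signed measures are written $v^+$ and $v^-$. The total variation norm of a measure is $\|\cdot\|$.

### 2.2. Identification assumptions

**Assumption 1** (Valid instrument). Patients are independent draws from a population $P$. Each receives one cost vector $c$, which may depend on her covariates, on earlier patients' data and on external randomization. We observe $X$, $c$, $A=A(c)$ and $Y=Y(A)$.

**Assumption 2** (Rational choice). Each patient has a *type* $(U_1,U_{-1},\psi)$, where $U_z\in\mathbb R$ and $\psi$ is an increasing bijection of $[0,\infty)$. She takes treatment $1$ if
$$U_1-c_1>\psi\{(U_{-1}-c_{-1})^+\}.$$
Otherwise she takes treatment $-1$ if $c_{-1}<U_{-1}$, and no treatment if not.

**Assumption 3** (Bounded exchange rates). Both $\psi$ and $\psi^{-1}$ are $\Gamma$-Lipschitz, where $1\le\Gamma<\infty$.

Here $U_z$ is the cost at which the patient would give up treatment $z$ if it were the only one offered. The function $\psi$ converts a surplus on one treatment into a surplus on the other. For example, utilities $B_z(U_z-c_z)$ with individual coefficients $B_z>0$ give $\psi(v)=(B_{-1}/B_1)v$. The case $\Gamma=1$ is the *additive* model. Types may be arbitrarily related to covariates and outcomes.

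Assumption 2 has the following consequence, which we call revealed preference. A patient keeps her option if its cost falls, or if the cost of a treatment that she is not taking rises. Hence the trial satisfies the monotonicity assumption of Pham et al., and only the six strata in Table 1 occur.

**Table 1.** Principal strata, with one additive type in each.

| Stratum | Option in arm $-1$ | Option in arm $+1$ | $(U_1,U_{-1})$ |
|---|---|---|---|
| S1 | $-1$ | $-1$ | $(-1,2)$ |
| S2 | $+1$ | $+1$ | $(2,-1)$ |
| S3 | $0$ | $0$ | $(-1,-1)$ |
| S4 (compliers) | $-1$ | $+1$ | $(1/2,1/2)$ |
| S5 | $-1$ | $0$ | $(-1,1/2)$ |
| S6 | $0$ | $+1$ | $(1/2,-1)$ |

The last column shows that Assumptions 2 and 3 place no further restriction on the original trial. Let $\mathcal P_\Gamma$ be the set of populations that satisfy them and have $\eta(X)=P(S4\mid X)>0$ almost surely.

### 2.3. Preliminaries

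The *trial law* consists of the distributions of $(X,A,Y)$ in the two trial arms. Let $p_z(dy\mid x)$ be the probability, in arm $z$ and given $X=x$, that $A=z$ and $Y\in dy$. The sensitivity function of Pham et al. is the pair $w=(w_1,w_{-1})$ with
$$w_z(x,y)=P[\,S4\mid A\{c^z(0,1)\}=z,\ X=x,\ Y(z)=y\,].$$
The measure $w_zp_z$ is the sub-distribution of $Y(z)$ on the compliers. Therefore $\eta=\int w_z\,dp_z$ for both $z$, and the blip function is
$$\Delta(x)=E\{Y(1)-Y(-1)\mid S4,X=x\}=\frac1{\eta(x)}\sum_z z\int y\,w_z(x,y)\,p_z(dy\mid x).\tag{1}$$
The optimal regime among compliers is the sign of $\Delta$.

We call $w$ *compatible* with a trial law if both are generated by some joint law of covariates, the six strata and potential outcomes, with $\eta>0$. No parametric form is required.

Two populations *agree on* $\mathcal C$ if they give the same law of $(X,A,Y)$ at every $c\in\mathcal C$. Under Assumption 1, every experiment with costs in $\mathcal C$ then has the same distribution under both, whatever its size and however adaptive it is.

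## 3. Methodology

All proofs are in the supplementary material.

### 3.1. Sensitivity functions that an instrument cannot separate

Fix a trial law, a design $\mathcal C$ and two bounds $\Gamma,\Gamma'\ge1$. We call $w$ and $w'$ *inseparable* if there are populations $P\in\mathcal P_\Gamma$ and $P'\in\mathcal P_{\Gamma'}$ that have this trial law, have sensitivity functions $w$ and $w'$ respectively, and agree on $\mathcal C$. Put
$$\Lambda=\Gamma\Gamma',\qquad \tau=\frac{\Lambda-1}{\Lambda+1}.$$

**Theorem 3.1.** *Let $w$ and $w'$ be compatible with the trial law, and let $\mathcal C$ be rich. They are inseparable if and only if the following hold for almost every $x$:*

*(a) they give the same share of compliers $\eta(x)$;*

*(b) $w_z/\Lambda\le w_z'\le\Lambda w_z$ holds $p_z(\cdot\mid x)$-almost everywhere, for both $z$;*

*(c) $\displaystyle\sum_z\int|w_z-w_z'|\,dp_z\le2\tau\,\eta(x)$.*

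Conditions (a) and (b) imply that each term in (c) is at most $2\tau\eta$. Condition (c) says that the two arms must share this allowance. The reason is that each complier contributes to the ambiguity about only one of her two treated outcomes.

Taking $\Gamma'=1$ describes exactly when an additive model can fit all the data and report $w'$ while the truth is $w$.

**Theorem 3.2.** *Let $w$ and $w'$ be compatible with the trial law, and let $\mathcal C$ be a finite design containing $\mathcal C_3$. For any $\Gamma,\Gamma'\ge1$, they are inseparable if and only if, for almost every $x$, condition (a) holds and*
$$\sum_z\int|w_z-w_z'|\,dp_z\le2\eta(x).\tag{2}$$

The criterion involves neither the further arms nor the bounds $\Gamma,\Gamma'$. In this worst-case sense the patient-choice arm does everything that a finite design can do, even under additivity.

### 3.2. Exact minimax regret

From now on outcomes lie in $[-1,1]$. A randomized regime assigns treatment $1$ with probability $\pi(x)$. Its regret among compliers is
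$$\operatorname{Reg}_P(\pi)=E[\,\Delta^+(X)\{1-\pi(X)\}+\Delta^-(X)\pi(X)\mid S4\,].$$
A procedure is given the exact law of $(X,A,Y)$ at every $c\in\mathcal C$ and returns a regime. Let $R(\mathcal C,\mathcal P)$ be the infimum, over procedures, of the supremum of the regret over $P\in\mathcal P$.

Let $\mathcal P_\Gamma^{\mathrm{fit}}$ consist of the members of $\mathcal P_\Gamma$ that agree on $\mathbb R^2$ with some additive population. In the remaining statements $\Gamma'=\Gamma$, so that $\tau=(\Gamma^2-1)/(\Gamma^2+1)$.

**Theorem 3.3.** *For every $\Gamma\ge1$:*

*(i) $R(\mathcal C_2,\mathcal P_\Gamma)=1$;*

*(ii) $R(\mathcal C,\mathcal P_\Gamma)=1/2$ for every finite $\mathcal C\supseteq\mathcal C_3$;*

*(iii) $R(\mathcal C,\mathcal P_\Gamma)=\tau/2$ for every rich $\mathcal C$;*

*(iv) $R(\mathcal C,\mathcal P^{\mathrm{fit}}_\Gamma)=(1-1/\Gamma)/2$ for every rich $\mathcal C$.*

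*The constant in (iii) is unchanged if every $\psi$ is required to be linear and $(U_1,U_{-1})$ to have a continuous density. If only deterministic regimes are allowed, all four constants double.*

The lower bounds use binary outcomes and no covariates. They also bound the worst-case expected regret of every adaptive experiment with costs in $\mathcal C$. For $\Gamma=2$ the four constants are $1$, $0.50$, $0.30$ and $0.25$. As $\Gamma\to\infty$, the constants in (iii) and (iv) tend to $1/2$. Without a bound on exchange rates, the whole plane of costs thus guarantees no more than three arms.

### 3.3. Approaching the bound in finite samples

Suppose that there are no covariates, and put $h=n^{-1/4}$. Form seven groups of $\lfloor n/7\rfloor$ patients. Three groups receive the arms in $\mathcal C_3$. For each $z$, one group receives $c^z(t,0)$ and another receives $c^z(t,h)$, with $t$ drawn uniformly from $(0,1)$ for each patient.

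Let $\bar Y_z(\cdot,\cdot)$ and $\bar D_z(\cdot,\cdot)$ be the means of $YI(A=z)$ and $I(A=z)$ in the group that receives $c^z(\cdot,\cdot)$. Define
$$\hat H=\sum_z z\Big[\bar Y_z(0,1)-\bar Y_z(0,0)+\frac{2\Gamma}{1+\Gamma^2}\,\frac{\bar Y_z(t,h)-\bar Y_z(t,0)}h\Big],$$
$$\hat\eta=\sum_z\{\bar D_z(0,1)-\bar D_z(0,0)\}.$$
Let $\hat\pi$ assign treatment $1$ when $\hat H>\xi\tau\hat\eta$, where $\xi$ is an independent uniform variable on $[-1,1]$.

Write $\psi_1=\psi$ and $\psi_{-1}=\psi^{-1}$. The cost at which a patient gives up treatment $z$, when the other treatment costs $r$, is
$$\theta_z(r)=U_z-\psi_z\{(U_{-z}-r)^+\}.$$

**Proposition 3.4.** *Let $P\in\mathcal P_\Gamma$, and suppose that $U_z$ and $\theta_z(0)$ have densities bounded by $M$ for both $z$. There is an absolute constant $C$ such that, for $n\ge7$,*
$$E\operatorname{Reg}_P(\hat\pi)\le\frac\tau2+\frac{C(1+M\Gamma)}{\eta\,n^{1/4}}.$$

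### 3.4. More than two active treatments

Let there be $K\ge3$ treatments with costs in $(-\infty,\infty]$. A patient has real numbers $U_a$ and increasing bijections $v_a$ of $[0,\infty)$. Among the treatments with $c_a<U_a$ she takes the one that maximizes $v_a(U_a-c_a)$, with ties going to the largest index. If there is no such treatment she takes none. Assumption 3 now requires every $v_a^{-1}\circ v_b$ to be $\Gamma$-Lipschitz.

A *menu* sets some costs to $0$ and the rest to $\infty$. The original trial consists of the $K$ menus with a single treatment, so compliers are those with all $U_a>0$. Regret is again measured against the best regime among compliers.

**Theorem 3.5.** *For $K\ge3$, outcomes in $[-1,1]$ and randomized regimes, the minimax regret over $\mathcal P_\Gamma$ equals*
$$\frac{2(K-1)}K,\qquad\frac{2(K-2)}{K-1},\qquad\frac{2\tau(K-2)}{K-1}$$
*for, respectively, the original trial, any finite design containing all menus, and the design containing all costs.*

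## 4. Application

Pham et al. use logistic sensitivity functions and calibrate the intercepts to a fixed share of compliers. When this is done within levels of the covariates, condition (a) holds by construction.

**Corollary 1.** *Let $|Y|\le1$, and let $w$ and $w'$ be compatible sensitivity functions of the form $\operatorname{expit}\{\alpha^0_z(x)+\alpha_z^Yy\}$ that satisfy (a). Let $\varepsilon_z$ be the absolute difference between their slopes $\alpha_z^Y$. With $\Gamma'=\Gamma$, they are inseparable for every design in each of these cases:*

- *both $\varepsilon_z$ are at most $\tau$;*
- *one $\varepsilon_z$ is zero and the other is at most $\log\Gamma$.*

We illustrate with the figures that Pham et al. report for the ENGAGE trial, ignoring covariates and treating the figures as population values. Their table of results uses the slopes $0$, $0.53$, $1.05$, $1.47$ and $2$ in each arm. For $\Gamma=2$ we have $\tau=0.6$. Any two compatible neighboring points of this grid, including diagonal neighbors, are therefore inseparable by any cost design.

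For finite designs the conclusion is stronger. Let $e_z=\|p_z\|$ be the adherence rate in arm $z$. Under (a),
$$\int|w_z-w_z'|\,dp_z=2\int(w_z'-w_z)^+dp_z\le2(e_z-\eta),$$
so (2) holds automatically when $e_1+e_{-1}\le3\eta$. The reported adherence rates are $0.44$ and $0.39$, and the main analysis takes $\eta=0.30$. Hence every pair of compatible sensitivity functions with this share is inseparable by every finite design. A patient-choice arm would check the value $0.30$, but it is not guaranteed to distinguish any two slopes.

## 5. Discussion

A rich instrument replaces the sensitivity function by a single bound $\Gamma$ on choice behavior. It does not remove the need for sensitivity analysis. By Theorem 3.3(iv), even a perfect fit of the additive model leaves a regret that tends to the three-arm value as $\Gamma$ grows.

Our results have three limitations. First, they concern the worst case over preferences, and a particular population may yield a narrower identified set. Second, each patient receives one offer. Mechanisms that elicit preferences before assignment (Chassang, Padró i Miquel and Snowberg, 2012) fall outside Assumption 1 and may do better. Third, the upper bounds in Theorems 3.3 and 3.5 assume that the observable laws are known. We give a finite-sample version only under the conditions of Proposition 3.4, and we do not claim that its remainder is optimal.

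# SUPPLEMENTARY MATERIAL

## 6. Proof of Theorems 3.1 and 3.2

### 6.1. Necessity

Let $E_z$ be the set of compliers who take $z$ in the patient-choice arm. By revealed preference, a patient who takes nothing in that arm takes nothing in the trial. So $E_1$ and $E_{-1}$ partition the compliers. Put
$$\mu_z(dy\mid x)=P\{E_z,\ Y(z)\in dy\mid X=x\}.$$

The first part of the next lemma is a standard switching argument, as in Kline and Walters (2016). The second uses the idea, found in Mountjoy (2022), of perturbing the cost of the competing treatment.

**Lemma 6.1.** *Let $P\in\mathcal P_\Gamma$ and $P'\in\mathcal P_{\Gamma'}$ agree on $\mathcal C_3$. For almost every $x$,*
$$P(E_z\mid x)=P'(E_z\mid x),\qquad w_zp_z-\mu_z=w_z'p_z-\mu_z'\ge0.\tag{3}$$
*If they agree on a rich design, then also $\mu_z\le\Lambda\mu_z'$ and $\mu_z'\le\Lambda\mu_z$.*

*Proof.* Fix $z$ and put $D(t,r)=I[A\{c^z(t,r)\}=z]$. Suppose that a patient takes $z$ in arm $z$ but not at $(0,0)$. By revealed preference she takes $-z$ at $(0,0)$, and hence also in arm $-z$. Since $D(0,0)\le D(0,1)$, it follows that
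$$D(0,1)-D(0,0)=I(E_{-z}).\tag{4}$$
Multiply by $I[\{X,Y(z)\}\in B]$ for a Borel set $B$, and take expectations. This shows that the sub-distribution of $\{X,Y(z)\}$ on $E_{-z}$ is the same under $P$ and $P'$, which proves (3).

For the second claim, note that $D(t,r)=I\{t<\theta_z(r)\}$ whenever $t\ne\theta_z(r)$. For $h>0$ and an interval $J$, define
$$\omega_z(h,J)=\frac1h\int_J\{D(t,h)-D(t,0)\}\,dt=\frac1h\operatorname{length}\big(J\cap[\theta_z(0),\theta_z(h)]\big).\tag{5}$$
This weight lies in $[0,\Gamma]$, and it is zero if $U_{-z}\le0$. If $U_{-z}\ge h$, then $\theta_z(h)-\theta_z(0)$ lies in $[h/\Gamma,\Gamma h]$.

We have $E_z=\{U_{-z}>0,\ D(0,0)=1,\ D(1,0)=0\}$. Ties between the treatments go to $-1$, so
$$E_1=\{U_{-1}>0,\ 0<\theta_1(0)\le1\},\qquad E_{-1}=\{U_1>0,\ 0\le\theta_{-1}(0)<1\}.$$
Take $J_h=(z\sqrt h,\,1+z\sqrt h)$. For each patient and all sufficiently small $h$, the weight $\omega_z(h,J_h)$ lies in $[1/\Gamma,\Gamma]$ if she is in $E_z$, and is zero otherwise.

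Let $G_h=E(\omega_z(h,J_h)\,I[\{X,Y(z)\}\in B])$. By Fubini's theorem, $G_h$ is the same under $P$ and $P'$ for small $h$. Fatou's lemma and its bounded reverse give
$$\Gamma^{-1}P[E_z,\{X,Y(z)\}\in B]\le\liminf_{h\downarrow0}G_h\le\limsup_{h\downarrow0}G_h\le\Gamma'P'[E_z,\{X,Y(z)\}\in B].$$
Conditioning on $X$ gives $\mu_z\le\Lambda\mu_z'$. The other inequality follows by symmetry. ∎

Equation (3) gives (a). It also gives
$$\int|w_z-w_z'|\,dp_z=\|\mu_z-\mu_z'\|\le2P(E_z\mid x),$$
and summing over $z$ gives (2).

For a rich design, adding the common measure in (3) to the ratio bounds gives (b). The ratio bounds are equivalent to $|\mu_z-\mu_z'|\le\tau(\mu_z+\mu_z')$. Hence $\|\mu_z-\mu_z'\|\le2\tau P(E_z\mid x)$, and summing gives (c).

### 6.2. The construction

Let $R_1=S6$ and $R_{-1}=S5$. Members of $R_z$ take $z$ in arm $z$ and nothing in the other arm.

**Lemma 6.2.** *Fix $z$ and $\bar\Gamma\ge1$. There are probability laws $N$ and $L_s$, for $s\in[1/\bar\Gamma,\bar\Gamma]$, on the set of types with the following properties.*

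1. *$N$ is carried by additive types in $R_z$. The law $L_s$ is carried by compliers who satisfy Assumption 3 with constant $\max(s,1/s)$.*
2. *For every $c$, the number $sL_s\{A(c)=z\}-sN\{A(c)=z\}$ does not depend on $s$.*
3. *For every $c$ and $a$, the number $sL_s\{A(c)=a\}$ is an affine function of $s$.*

*Proof.* Take $z=1$. Describe a type by its indifference curve
$$\phi(t)=U_{-1}-\psi^{-1}(U_1-t),\qquad t\le U_1.$$
At $c=(t,r)$ the patient takes treatment $1$ if and only if $t<U_1$ and $\phi(t)<r$. She takes nothing if and only if $U_1\le t$ and $U_{-1}\le r$.

Let $g(t)=t(1-t)/(2\bar\Gamma)$ on $[0,1]$, and consider the lens between the graphs of $g$ and $-g$. Since $|g'|<s$, both maps $t\mapsto t\pm g(t)/s$ are increasing diffeomorphisms of $[0,1]$.

To define $L_s$, draw $b$ uniformly from $(0,1)$. The line of slope $s$ through $(b,0)$ crosses the lower and upper edges of the lens at abscissas $e<u$, given by
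$$b=e+g(e)/s=u-g(u)/s.$$
Set $(U_1,U_{-1})=(u,g(u))$ and
$$\phi(t)=\begin{cases}s(t-b),&e\le t\le u,\\ -g(e)+t-e,&t\le e.\end{cases}$$
Under the measure $sL_s$, the variables $e$ and $u$ have Lebesgue densities $s+g'$ and $s-g'$ on $(0,1)$.

To define $N$, draw $e$ uniformly from $(0,1)$, and set $(U_1,U_{-1})=(e,-g(e))$ and $\phi(t)=-g(e)+t-e$.

All these patients take treatment $1$ at $(0,1)$. At $(1,0)$, those from $L_s$ take $-1$ and those from $N$ take nothing. The slopes of $\phi$ are $s$ and $1$ under $L_s$, and $1$ under $N$. This proves property 1.

Fix $c=(t,r)$, and let $F=\{e\in(0,1):e>t,\ -g(e)+t-e<r\}$. Then $N\{A(c)=1\}=\int_Fde$. Under $sL_s$, the patients who take treatment $1$ fall into two groups.

- Those with $t<e$ have mass $\int_F\{s+g'(e)\}\,de$.
- Those with $e\le t<u$ exist only if $0<t<1$. This condition on $e$ and $u$ says that $v=s(t-b)$ lies in $[-g(t),g(t))$, and the patient takes treatment $1$ when $v<r$. The measure $s\,db$ becomes $dv$. Their mass is therefore the length $\ell(c)$ of $[-g(t),g(t))\cap(-\infty,r)$. For other $t$ put $\ell(c)=0$.

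Consequently
$$sL_s\{A(c)=1\}-sN\{A(c)=1\}=\ell(c)+\int_Fg'(e)\,de,$$
which proves property 2, and property 3 for $a=1$. Next,
$$sL_s\{A(c)=0\}=\int_0^1I\{u\le t,\ g(u)\le r\}\{s-g'(u)\}\,du$$
is affine in $s$. The three choices have total mass $s$, so property 3 holds for $a=-1$ as well.

For $z=-1$, exchange the treatments. A fixed $c$ lies on the indifference curve with probability zero under each law, so the rule for ties has no effect. ∎

### 6.3. Sufficiency in Theorem 3.1

Let $G$ and $G'$ be laws that witness the compatibility of $w$ and $w'$. If $\Lambda=1$, condition (b) gives $w=w'$. We then take $P=P'$, obtained from $G$ by giving each stratum its type from Table 1.

Assume now that $\Lambda>1$. Both populations will have the given law of $X$, and we work at a fixed $x$. All formulas below are measurable in $x$.

Put $\nu_z=w_zp_z$ and $\delta_z=(w_z'-w_z)p_z$. By (a), $\delta_z^+$ and $\delta_z^-$ have the same mass $d_z$. Let $\rho_z$ be the sub-distribution of $Y(z)$ on $R_z$ under $G$. The measure $p_z$ is the sum of the contributions of compliers, $R_z$ and those who always take $z$. The last contribution is observed in arm $-z$, so it is the same under $G$ and $G'$. The counterpart of $\rho_z$ under $G'$ is thus $\rho_z-\delta_z$, which must be nonnegative. Hence
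$$\delta_z^+\le\rho_z.\tag{6}$$

*Step 1: one block of patients for each treatment.* Apply Lemma 6.2 for treatment $z$, with $\bar\Gamma=\max(\Gamma,\Gamma')$. Put
$$\beta_1=\frac{\delta_z^+}{\Gamma'-1/\Gamma},\qquad\beta_2=\frac{\delta_z^-}{\Gamma-1/\Gamma'}.$$
In block $z$, give the type and $Y(z)$ the joint measure
$$\begin{aligned}
&\Gamma^{-1}L_{1/\Gamma}\otimes\beta_1+\Gamma L_\Gamma\otimes\beta_2+N\otimes\delta_z^+&&\text{under }P,\\
&\Gamma'L_{\Gamma'}\otimes\beta_1+\Gamma'^{-1}L_{1/\Gamma'}\otimes\beta_2+N\otimes\delta_z^-&&\text{under }P'.
\end{aligned}\tag{7}$$
On the compliers in this block, $Y(z)$ has sub-distribution
$$m_z=\beta_1/\Gamma+\Gamma\beta_2=\frac{\delta_z^++\Lambda\delta_z^-}{\Lambda-1}$$
under $P$, and $m_z+\delta_z$ under $P'$. Both have mass $d_z/\tau$. Condition (b) is equivalent to $m_z\le\nu_z$, and condition (c) is equivalent to $(d_1+d_{-1})/\tau\le\eta$. Together with (6), this shows that the two blocks fit within the stratum masses of $G$.

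*Step 2: the rest of the population.* Fill each stratum up to its mass under $G$ with the additive type in Table 1. Draw the outcomes not yet specified independently, from the following laws, in the same way under $P$ and $P'$.

- For compliers outside block $z$, draw $Y(z)$ from the normalization of $\nu_z-m_z$.
- For members of $R_z$ outside block $z$, draw $Y(z)$ from the normalization of $\rho_z-\delta_z^+$.
- Draw every other potential outcome from its law under $G$ given the stratum.

A measure of zero mass corresponds to an empty group and need not be normalized. By property 1, $P\in\mathcal P_\Gamma$ and $P'\in\mathcal P_{\Gamma'}$. For each $a$, the joint law of the stratum and $Y(a)$ is the same under $P$ as under $G$. So $P$ has the given trial law and sensitivity function $w$.

*Step 3: agreement at every cost.* Only the two blocks differ between $P$ and $P'$. Fix $c$, consider block $z$, and let $k$ be the constant in property 2. Under either line of (7), the sub-distribution of $Y(z)$ among those who take $z$ is
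$$k(\beta_1+\beta_2)+N\{A(c)=z\}(\Gamma'\beta_1+\Gamma\beta_2).$$

For $a\ne z$, use property 3 to write $sL_s\{A(c)=a\}=k_a+sl_a$. The compliers in the block who take $a$ have mass
$$k_a\|\beta_1+\beta_2\|+l_ad_z/\tau$$
under both populations. The other members of the block have type measure $d_zN$ under both. Within each of these two groups, $Y(a)$ is independent of the type and has the same law under $P$ and $P'$.

Hence $P$ and $P'$ agree on $\mathbb R^2$, and in particular they have the same trial law. Under $P'$ the compliers' sub-distribution of $Y(z)$ is $\nu_z+\delta_z=w_z'p_z$, so the sensitivity function of $P'$ is $w'$. ∎

### 6.4. Sufficiency in Theorem 3.2

Choose $h>0$ and an interval $[u-h,u+h]\subset(0,1)$ that contains none of the finitely many numbers $\pm(c_1-c_{-1})$, $c\in\mathcal C$. For treatment $z$, let $T_1$ and $T_0$ be the additive types with $(U_z,U_{-z})=(u,h)$ and $(u,-h)$ respectively. The first is a complier and the second lies in $R_z$. At each $c\in\mathcal C$, both take $z$ exactly when $c_z<u$ and $c_z-c_{-z}<u$.

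Identify each type with the point mass at it, and replace (7) by
$$T_1\otimes\delta_z^-+T_0\otimes\delta_z^+\quad\text{under }P,\qquad T_1\otimes\delta_z^++T_0\otimes\delta_z^-\quad\text{under }P'.$$
Now $m_z=\delta_z^-\le\nu_z$ has mass $d_z$, and (2) says that $d_1+d_{-1}\le\eta$. Step 2 applies unchanged.

The law of types is the same in both populations, and the members of block $z$ either all take $z$ or all do not. So the populations agree on $\mathcal C$. Both are additive, and their sensitivity functions are $w$ and $w'$. ∎

## 7. Proof of Theorem 3.3 and Proposition 3.4

### 7.1. Upper bounds

In (i), the regime $\pi=1/2$ has regret at most $1$, and any deterministic regime has regret at most $2$.

In the other cases, populations that agree on $\mathcal C$ have the same covariate law among compliers, by Lemma 6.1. We claim that any two of them in the relevant class satisfy $|\Delta-\Delta'|\le2b$ almost everywhere, where $b=1$ in (ii), $b=\tau$ in (iii) and $b=1-1/\Gamma$ in (iv).

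For (ii) and (iii) this follows from (1), together with (2) or (c). For (iv), let $P^0$ be an additive population that agrees with both on $\mathcal C$. By Lemma 6.1, $\mu_z$ and $\mu_z'$ both dominate $\mu_z^0/\Gamma$, and $\mu_z,\mu_z',\mu_z^0$ all have mass $P(E_z\mid x)$. Hence $\|\mu_z-\mu_z'\|\le2(1-1/\Gamma)P(E_z\mid x)$, and the claim follows from (1) and (3).

Let $\overline\Delta$ and $\underline\Delta$ be the essential supremum and infimum of the blip functions of all populations in the class that match the observed laws. Each is attained over a countable subfamily, so $\overline\Delta-\underline\Delta\le2b$ almost everywhere. Following Manski (2007), take
$$\pi=\frac{\overline\Delta^+}{\overline\Delta^++\underline\Delta^-},$$
with $0/0=0$. The regret at $x$ is zero unless $\underline\Delta<0<\overline\Delta$. In that case it is at most
$$\frac{\overline\Delta\,|\underline\Delta|}{\overline\Delta+|\underline\Delta|}\le\frac b2.$$
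The deterministic regime $I(\overline\Delta+\underline\Delta>0)$ has regret at most $b$.

### 7.2. Lower bounds

Suppose that two populations without covariates agree on $\mathcal C$ and have $\Delta=b$ and $\Delta=-b$. A regime has regrets $b(1-\pi)$ and $b\pi$ under them. One of these is at least $b/2$, and one equals $b$ if the regime is deterministic. It remains to give such pairs. Below, $\sigma=\pm1$ indexes the pair, and unspecified outcomes are independent fair signs.

*(i)* Give mass $1/3$ to each of S4, S5 and S6, with the types in Table 1. Let $Y(z)=z\sigma$ on S4 and $Y(z)=-z\sigma$ on $R_z$. The trial law does not depend on $\sigma$, and $\Delta=2\sigma$.

*(ii)* Give mass $1/2$ to each of the types $T_1$ and $T_0$ of Section 6.4, with $z=1$. Let $Y(1)=\sigma$ on $T_1$ and $Y(1)=-\sigma$ on $T_0$. The two populations agree on $\mathcal C$, and $\Delta=\sigma$.

*(iii) and (iv)* Apply Lemma 6.2 with $z=1$ and $\bar\Gamma=\Gamma$, and define the probability laws
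$$Q_s=\{sL_s+(\Gamma-s)N\}/\Gamma.$$
Under $Q_s$ the share of compliers is $s/\Gamma$. At every cost, the probability of taking treatment $1$ does not depend on $s$, and the other choice probabilities are affine in $s$.

Let $P[s_1,s_2]$ be the population in which $Y(1)$ is a fair sign, and the type has law $Q_{s_1}$ given $Y(1)=1$ and law $Q_{s_2}$ given $Y(1)=-1$. Its observable laws depend only on $s_1+s_2$, whereas
$$\Delta=\frac{s_1-s_2}{s_1+s_2}.$$
The pair $P[\Gamma,1/\Gamma]$, $P[1/\Gamma,\Gamma]$ has $\Delta=\pm\tau$, which proves (iii).

Since $2-1/\Gamma\le\Gamma$, we may also use $P[2-1/\Gamma,1/\Gamma]$ and $P[1/\Gamma,2-1/\Gamma]$. These have $\Delta=\pm(1-1/\Gamma)$, and both agree with the additive population $P[1,1]$. This proves (iv).

*Linear $\psi$ and a continuous density.* Only $\Gamma>1$ needs proof. Let $\chi$ be a smooth probability density with compact support in $(0,1)$. Let $\zeta$ be smooth, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\zeta(0)=1$. For $0<h<1$ put
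$$f(u,v)=\chi(u)\zeta(v/h),\qquad f_s=-(\partial_u+s\,\partial_v)f.$$
A patient whose indifference curve has constant slope $s$ takes treatment $1$ at $(t,r)$ exactly when $(U_1,U_{-1})$ lies in
$$\{(t+\lambda,\,v+s\lambda):\lambda>0,\ v<r\}.$$
Integrating first in $\lambda$ shows that the integral of $f_s$ over this set is $\int_{v<r}f(t,v)\,dv$, which does not depend on $s$.

Give $(s,U_1,U_{-1})$, with $s\in\{\Gamma,1/\Gamma\}$, a density proportional to $|f_s|$. Set $Y(1)=\sigma\operatorname{sign}f_s$ when $s=\Gamma$, and $Y(1)=-\sigma\operatorname{sign}f_s$ when $s=1/\Gamma$. Then $E[Y(1)I\{A(c)=1\}]=0$ for every $c$. The outcome is binary and the law of types does not depend on $\sigma$, so the two populations agree everywhere.

The compliers are those with $U_{-1}>0$. We have $\int_{v>0}f_s=s$ and $\int_{v>0}|f_s|\le s+h\int|\chi'|$. Hence
$$\sigma\Delta\ge\frac{\Gamma-1/\Gamma}{\Gamma+1/\Gamma+2h\int|\chi'|}\longrightarrow\tau\qquad\text{as }h\downarrow0.\qquad∎$$

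### 7.3. Proof of Proposition 3.4

Let $\Omega_z=\{2\Gamma/(1+\Gamma^2)\}\,\omega_z(h,(0,1))$, so that $0\le\Omega_z\le2$. By (4) and (5),
$$E\hat\eta=\eta,\qquad E\hat H-\eta\Delta=\sum_zz\,E[Y(z)\{\Omega_z-I(E_z)\}].$$
The event that $U_{-z}\in(0,h)$ or $\theta_z(0)\in[-\Gamma h,0]\cup[1-\Gamma h,1]$ has probability at most $3M\Gamma h$. Outside it, $\Omega_z$ lies in $[1-\tau,1+\tau]$ on $E_z$ and vanishes off $E_z$. Therefore
$$|E\hat H-\eta\Delta|\le\tau\eta+12M\Gamma h.$$
Put
$$V=(|\hat H-E\hat H|+|\hat\eta-\eta|+12M\Gamma h)/\eta.$$
Each group mean has variance at most $1/\lfloor n/7\rfloor$, so $EV\le C(1+M\Gamma)n^{-1/4}/\eta$.

If $\Delta>0$, the wrong treatment is chosen only when $\Delta-V\le\tau(1+\xi)$. Given the data, the regret is thus at most
$$V+\sup_{v>0}v\Pr\{v\le\tau(1+\xi)\}=V+\tau/2.$$
The case $\Delta<0$ is symmetric. ∎

## 8. Proof of Theorem 3.5

### 8.1. Upper bounds

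For the original trial, a uniformly random treatment has regret at most $2(K-1)/K$.

Let $F_a$ be the set of compliers who rank treatment $a$ last when all costs are zero, with ties resolved by the stated rule. Put $q_a(x)=P(F_a\mid\text{complier},X=x)$, so that $\sum_aq_a=1$. Inclusion–exclusion gives
$$I(F_a)=\sum_{S\not\ni a}(-1)^{|S|}\,I\{a\text{ is taken from the menu }S\cup\{a\}\}.$$
The menus therefore identify the sub-distribution of $\{X,Y(a)\}$ on $F_a$, and hence $\eta$ and $q_a$. They confine the complier mean of $Y(a)$ at $x$ to an interval of length $2(1-q_a)$.

Suppose now that all costs are available. For nonempty $S\not\ni a$, let $D_S(t,h)$ indicate that $a$ is taken when it costs $t$, the members of $S$ cost $h$, and the other treatments cost $\infty$. Put
$$D=\sum_{S\neq\emptyset}(-1)^{|S|+1}D_S,\qquad\theta(h)=U_a-\min_{j\ne a}v_a^{-1}[v_j\{(U_j-h)^+\}].$$
By inclusion–exclusion, $D$ indicates that $t<U_a$ and that some other treatment, at cost $h$, is not preferred to $a$. Hence $D(t,h)=I\{t<\theta(h)\}$ for $t\ne\theta(h)$.

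The set $F_a^*=\{U_a>0,\ \theta(0)\le0\}$ consists of compliers and contains $F_a$. Its indicator is $I(U_a>0)-\lim_{t\downarrow0}D(t,0)$, so the sub-distribution of $\{X,Y(a)\}$ on it is identified.

Next, the weight
$$\frac1h\int_{\sqrt h}^\infty\{D(t,h)-D(t,0)\}\,dt$$
lies in $[0,\Gamma]$. For each patient and all small $h$, it lies in $[1/\Gamma,\Gamma]$ if she is a complier outside $F_a^*$, and is zero otherwise. Its expectation on any event $\{X,Y(a)\}\in B$ is identified, by Tonelli's theorem. The argument of Section 6.1 now shortens the interval for the complier mean to length $2\tau(1-q_a)$.

Let $b=1$ for a finite design containing the menus, and $b=\tau$ when all costs are available. As in Section 7.1, essential infima and suprema give measurable intervals $[l_a,u_a]$, of length at most $2b(1-q_a)$, that contain the complier means.

Consider the finite game in which choosing $a$ against state $j$ loses $(u_j-l_a)I(a\ne j)$; compare Stoye (2007). When $j$ is the best treatment, this loss bounds the regret. By the minimax theorem, we may bound the value by answering each mixed state $\lambda$ with the same mixed action $\lambda$. The value is thus at most
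$$\max_\lambda\sum_a\lambda_a(1-\lambda_a)(u_a-l_a)\le2b\max_\lambda\sum_jq_j\sum_{a\ne j}\lambda_a(1-\lambda_a)\le2b\,\frac{K-2}{K-1}.$$
For the last step put $m=\sum_{a\ne j}\lambda_a\le1$. The inner sum is at most $m-m^2/(K-1)$, which is increasing on $[0,1]$ when $K\ge3$. The optimal strategy of least Euclidean norm is a Borel function of the endpoints, and it defines the required regime.

### 8.2. Lower bounds

For the original trial, use $K+1$ additive types of equal mass: one complier type and, for each $a$, one type that accepts only $a$ at zero cost. In population $j$, compliers have $Y(j)=1$ and $Y(a)=-1$ for the other treatments. The type that accepts only $a$ has the value of $Y(a)$ opposite to that of the compliers. All other outcomes are $-1$. These $K$ populations have the same trial law, and every regime has average regret $2(K-1)/K$ over them.

For the other two designs, embed a two-treatment type $(U_1,U_{-1},\psi)$ as follows. Give every treatment $a<K$ the value $U_1$ and the identity as $v_a$. Give treatment $K$ the value $U_{-1}$ and $v_K=\psi$. The patient then takes a treatment $a<K$ exactly when the original type takes treatment $1$ at $(\min_{a<K}c_a,\,c_K)$. Which treatment she takes depends on $c$ alone. For the types used below, an infinite cost has the same effect as the cost $2$.

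Let $W$ be a fair sign. When all costs are available, draw the type from $Q_\Gamma$ if $W=1$ and from $Q_{1/\Gamma}$ if $W=-1$. For a finite design use $T_1$ and $T_0$ instead, chosen for the finite set of induced cost pairs. In both cases, taking a given treatment $a<K$ is independent of $W$ at every cost in the design, and $E(W\mid\text{complier})=b$.

For each $j<K$, define a population by $Y(j)=W$, by $Y(a)=-W$ for the other treatments $a<K$, and by $Y(K)=Y(0)=-1$. These $K-1$ populations agree on the design. In population $j$, every treatment other than $j$ has regret at least $2b$. The average regret of any regime is therefore at least $2b(K-2)/(K-1)$. ∎

## 9. Proof of Corollary 1

Fix $x$ and $z$. The difference $\operatorname{logit}w_z'-\operatorname{logit}w_z$ is an affine function of $y$ with slope $\pm\varepsilon_z$. By (a) it vanishes somewhere in $[-1,1]$. Its range on that interval is therefore $[-a,b]$, with $a,b\ge0$ and $a+b=2\varepsilon_z$. In particular, $\varepsilon_z=0$ implies $w_z=w_z'$.

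The function $\log\operatorname{expit}$ is increasing and $1$-Lipschitz, so $w_z'/w_z\in[e^{-a},e^b]$. Hence (b) holds when $\varepsilon_z\le\log\Gamma$. This covers both cases of the corollary, because $\tau=\tanh(\log\Gamma)\le\log\Gamma$.

If one $\varepsilon_z$ is zero, (c) follows from (a) and (b). Otherwise, note that $w_z'/w_z$ has mean one under the probability measure $w_zp_z/\eta$. Bounding the convex function $r\mapsto(r-1)^+$ by its chord on $[e^{-a},e^b]$ gives
$$\frac1{2\eta}\int|w_z-w_z'|\,dp_z\le\frac{(e^b-1)(1-e^{-a})}{e^b-e^{-a}}=\frac{2\sinh(a/2)\sinh(b/2)}{\sinh\varepsilon_z}\le\tanh\frac{\varepsilon_z}2\le\frac{\varepsilon_z}2.$$
So (c) holds when both $\varepsilon_z$ are at most $\tau$. Theorem 3.1 with $\mathcal C=\mathbb R^2$ completes the proof. ∎
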